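# On the Predictive Variance of Mean-Field Bayesian Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-hidden layer ReLU network with independent Gaussian parameters cannot, along certain line segments, have more variance in the interior than at the two endpoints combined. This theorem of Foong, Burt, Li and Turner explains a familiar failure of mean-field inference, but its proof depends on a delicate calculation with rectified Gaussians. We give a short proof that uses no derivatives, Gaussian integrals or tail estimates. It represents the variance of a hidden unit through a random interval, which we then slide and widen. The same idea gives a bound with optimal coefficients on general line segments. We also shorten the proof of the accompanying universality theorem for deeper networks.

## 1 Introduction

Bayesian neural networks (BNNs) express uncertainty through a distribution over their parameters. In practice this distribution is taken from a tractable family, such as the factorised Gaussians or Monte Carlo (MC) dropout, and the choice limits the uncertainty that can be expressed. The main theorem of Foong et al. [1] makes this precise: with one hidden layer, a factorised Gaussian BNN lacks *in-between uncertainty* along certain lines in input space.

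The published proof takes four lemmas and a corollary. It differentiates the closed-form variance of a rectified Gaussian and splits into cases. The difficult case is settled with two-sided Gaussian tail bounds and a numerical evaluation. It is natural to ask, *can the variance bound be seen without computing the variance?*

We show that it can. Our contributions are:

1. In Section 3 we prove the theorem from one geometric fact: moving an interval to the right, or widening it, cannot shorten the part that lies to the right of zero. The hypothesis we need is weaker than the original one, and a small change gives a sharp bound on general segments.
2. In Section 4 we treat the universality theorem of [1]. We keep its construction, but verify it for both families with a single continuity lemma.

No result of [1] is assumed. Theorems 1–3 are numbered as in that paper.

## 2 Background

Let $\psi(a)=\max(0,a)$. A single-hidden layer (1HL) ReLU network on $\mathbb R^D$ has the form

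$$
f(\mathbf x)=\sum_{i=1}^I w_i\,\psi(a_i(\mathbf x))+b,
\qquad
a_i(\mathbf x)=\sum_{d=1}^D u_{i,d}\,x_d+v_i .
$$

We consider two approximating families, for networks of any depth. In $\mathcal Q_{\mathrm{FFG}}$, all weights and biases are independent Gaussians. In $\mathcal Q_{\mathrm{MCDO}}$, the parameters are fixed, and the output of each hidden unit is multiplied by its own independent $\mathrm{Bern}(1-\rho)$ mask, where $\rho\in(0,1)$. Inputs are not masked.

We use two elementary facts about i.i.d. square-integrable variables $X,X'$. First,

$$
\operatorname{Var}[X]=\tfrac12\,\mathbb E[(X-X')^2].
$$

Second, if $X$ is Gaussian then $X+X'$ and $X-X'$ are independent, being jointly Gaussian and uncorrelated.

## 3 Single-Hidden Layer Networks

**Theorem 1 (Factorised Gaussian).** *Let $f$ be a 1HL ReLU network with parameter distribution in $\mathcal Q_{\mathrm{FFG}}$. Let $\mathbf r$ lie on the segment from $\mathbf p$ to $\mathbf q$, with*

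$$
|r_d|\le\min(|p_d|,|q_d|)\qquad\text{for } 1\le d\le D. \tag{1}
$$

*Then $\operatorname{Var}[f(\mathbf r)]\le\operatorname{Var}[f(\mathbf p)]+\operatorname{Var}[f(\mathbf q)]$.*

Condition (1) covers both cases of [1, Theorem 1]. In the first, the segment passes through the origin and $\mathbf r$ is nearer to the origin than either endpoint. The three points are then multiples of one vector, so (1) holds. In the second, the segment crosses a plane $x_d=0$ at right angles and $\mathbf r$ is nearer to that plane than either endpoint. This is (1) for coordinate $d$, and the other coordinates are constant.

**Theorem 2 (MC dropout).** *If $f$ is a 1HL ReLU network with parameter distribution in $\mathcal Q_{\mathrm{MCDO}}$, then $\mathbf x\mapsto\operatorname{Var}[f(\mathbf x)]$ is convex.*

**Remark 1.** Foong et al. also state versions with several outputs and a more general output layer. Appendix A shows that the same proof covers them, and makes explicit one assumption that they need.

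### 3.1 Intuition for Theorem 1

Draw the pre-activation of a unit twice, and consider the interval between the two draws. The variance of the unit is half the mean squared length of the positive part of this interval. For Gaussians the centre and radius of the interval are independent, so we may compare them separately.

The centre is affine in $\mathbf x$. At *one* of the endpoints it is therefore at least as far to the right as at $\mathbf r$. By (1), the radius can be taken at least as large at *both* endpoints as at $\mathbf r$. So one endpoint always dominates $\mathbf r$. Which one depends on the unit and on the draw, and this is why the bound is a sum.

### 3.2 Proof of Theorems 1 and 2

In both families the variables $b,w_1,\dots,w_I,a_1(\mathbf x),\dots,a_I(\mathbf x)$ are independent. Hence

$$
\operatorname{Var}[f(\mathbf x)]
=\operatorname{Var}[b]
+\sum_i \operatorname{Var}[w_i]\,\mathbb E\big[\psi(a_i(\mathbf x))^2\big]
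+\sum_i \mathbb E[w_i]^2\,\operatorname{Var}\big[\psi(a_i(\mathbf x))\big]. \tag{2}
$$

*Proof of Theorem 1.* The coefficients in (2) are non-negative. It therefore suffices to fix a unit $a=a_i$ and prove the claimed inequality for $\mathbb E[\psi(a(\mathbf x))^2]$ and for $\operatorname{Var}[\psi(a(\mathbf x))]$.

Since $a$ is affine, $a(\mathbf r)\le\max(a(\mathbf p),a(\mathbf q))$. Thus $\psi(a(\mathbf r))^2\le\psi(a(\mathbf p))^2+\psi(a(\mathbf q))^2$, and taking expectations settles the first quantity.

For the second, define for $m\in\mathbb R$ and $t\ge0$

$$
\Delta(m,t)=\psi(m+t)-\psi(m-t)=\text{length of }[m-t,\,m+t]\cap[0,\infty).
$$

This is non-negative and non-decreasing in each argument. Let $a'$ be an independent copy of the random affine function $a$, and put

$$
m(\mathbf x)=\frac{a(\mathbf x)+a'(\mathbf x)}2,
\qquad
\sigma(\mathbf x)^2=\operatorname{Var}[a(\mathbf x)]=\sum_d\operatorname{Var}[u_{i,d}]\,x_d^2+\operatorname{Var}[v_i].
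$$

For each fixed $\mathbf x$, the half-difference $(a(\mathbf x)-a'(\mathbf x))/2$ is $\mathcal N(0,\sigma(\mathbf x)^2/2)$ and independent of $m(\mathbf x)$. So, with a single $Z\sim\mathcal N(0,1/2)$ independent of $(a,a')$, we have for every $\mathbf x$

$$
2\operatorname{Var}[\psi(a(\mathbf x))]
=\mathbb E\Big[\big(\psi(a(\mathbf x))-\psi(a'(\mathbf x))\big)^2\Big]
=\mathbb E\Big[\Delta\big(m(\mathbf x),\sigma(\mathbf x)|Z|\big)^2\Big]. \tag{3}
$$

As $m$ is affine, in every realisation some $\mathbf s\in\{\mathbf p,\mathbf q\}$ has $m(\mathbf r)\le m(\mathbf s)$. By (1), also $\sigma(\mathbf r)\le\sigma(\mathbf s)$. Monotonicity of $\Delta$ now gives

$$
\Delta\big(m(\mathbf r),\sigma(\mathbf r)|Z|\big)^2
\le\Delta\big(m(\mathbf p),\sigma(\mathbf p)|Z|\big)^2+\Delta\big(m(\mathbf q),\sigma(\mathbf q)|Z|\big)^2 . \tag{4}
$$

Take expectations and apply (3). ∎

*Proof of Theorem 2.* Here each $a_i$ is deterministic, so the last sum in (2) vanishes. Each $\psi(a_i(\mathbf x))^2$ is a convex function of an affine function of $\mathbf x$, and so is convex. ∎

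### 3.3 General Line Segments

Foong et al. [1, Appendix A] observe similar behaviour empirically on segments to which their theorem does not apply. Identity (3) determines how much of the bound survives there.

**Proposition 1 (General segments).** *Let $f$ be as in Theorem 1, and let $\mathbf r$ lie strictly between distinct points $\mathbf p$ and $\mathbf q$. For $\mathbf s\in\{\mathbf p,\mathbf q\}$, let $\kappa_{\mathbf s}$ be the least $\kappa\ge1$ such that $|r_d|\le\kappa|s_d|$ for all $d$. Suppose both numbers exist, as they do if $\mathbf p$ and $\mathbf q$ have no zero coordinate. Then*

$$
\operatorname{Var}[f(\mathbf r)]\le\kappa_{\mathbf p}^2\operatorname{Var}[f(\mathbf p)]+\kappa_{\mathbf q}^2\operatorname{Var}[f(\mathbf q)].
$$

*For every such triple of points, neither coefficient can be reduced.*

The proof is in Appendix B.

## 4 Deeper Networks

The comparison in Section 3 relies on the pre-activations being affine in $\mathbf x$. A second hidden layer removes this property, and the restriction on the variance disappears with it.

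**Theorem 3 (Deeper networks).** *Let $A\subset\mathbb R^D$ be compact, let $g:A\to\mathbb R$ and $h:A\to[0,\infty)$ be continuous, and let $\varepsilon>0$. For each of $\mathcal Q_{\mathrm{FFG}}$ and $\mathcal Q_{\mathrm{MCDO}}$, with any $\rho\in(0,1)$, some ReLU BNN $f$ with two hidden layers satisfies*

$$
\sup_{\mathbf x\in A}\big|\mathbb E[f(\mathbf x)]-g(\mathbf x)\big|<\varepsilon,
\qquad
\sup_{\mathbf x\in A}\big|\operatorname{Var}[f(\mathbf x)]-h(\mathbf x)\big|<\varepsilon .
$$

### 4.1 Proof Sketch of Theorem 3

As in [1], one unit in the second hidden layer carries the mean. Another approximates $\sqrt h$ and has an outgoing weight of mean zero and variance one. All other parameters are deterministic.

Both families can imitate this network up to a mean-square perturbation of its parameters. The Gaussian family does so by using small variances, and dropout by replicating units. It then suffices to show that the output depends continuously on the parameters in mean square. The complete proof is in Appendix C.

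## 5 Related Work

The closest work is that of Foong et al. [1], to whom Theorems 1–3 are due, apart from our weaker hypothesis (1). Theirs is the only earlier proof of Theorem 1 that we know of. Decomposition (2) and the proof of Theorem 2 follow them, and the convexity result goes back to [2]. They control the last term of (2) through the rectified Gaussian formula of Frey and Hinton [3]. In contrast, we use (3) and (4), which also remove the need for their auxiliary classes of functions.

The two probabilistic facts in Section 2 are classical. The first appears in [1, Lemma 5], in an argument credited to Wessel Bruinsma. There it shows that a ReLU cannot increase variance, as a step towards Theorem 3. Comparing the spread of random variables through increments is also the idea behind the dispersive order [4], though we use no result from that theory.

Farquhar et al. [5] point out that the original theorem covers only special segments, a restriction that Proposition 1 addresses. They also study universality beyond the first two moments. Manita et al. [6] prove universal approximation for general dropout networks, using replication and the law of large numbers layer by layer. Our treatment of dropout in Appendix C is close in spirit to theirs. Their targets are deterministic, which corresponds to $h=0$.

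## 6 Conclusions

The lack of in-between uncertainty in shallow mean-field BNNs follows from a pointwise comparison of random intervals. Factorisation makes the variance a sum over units, and makes the spread of each pre-activation increase with every $|x_d|$. Gaussianity serves only to separate the centre of an interval from its radius. These results describe what the approximating families can represent. They leave open which distributions variational inference selects in deep networks.

## References

[1] A. Y. K. Foong, D. R. Burt, Y. Li and R. E. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020. arXiv:1909.00719.

[2] A. Y. K. Foong, Y. Li, J. M. Hernández-Lobato and R. E. Turner. 'In-between' uncertainty in Bayesian neural networks. arXiv:1906.11537, 2019.

[3] B. J. Frey and G. E. Hinton. Variational learning in nonlinear Gaussian belief networks. *Neural Computation*, 11(1):193–213, 1999.

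[4] M. Shaked. Dispersive ordering of distributions. *Journal of Applied Probability*, 19(2):310–320, 1982.

[5] S. Farquhar, L. Smith and Y. Gal. Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. *NeurIPS*, 2020. arXiv:2002.03704.

[6] O. A. Manita, M. A. Peletier, J. W. Portegies, J. Sanders and A. Senen-Cerda. Universal approximation in dropout neural networks. arXiv:2012.10351, 2020.

[7] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

## A General Statements of Theorems 1 and 2

A network with several outputs can be treated one output at a time, so we keep $f$ scalar. The proof of Theorem 2 applies unchanged whenever the first layer is deterministic and $w_1,\dots,w_I,b$ are independent with finite variances. For Theorem 1, write $\theta_{\mathrm{in}}$ for the first-layer parameters.

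**Theorem 4.** *Let the entries of $\theta_{\mathrm{in}}$ be independent Gaussians. Given $\theta_{\mathrm{in}}$, let $w_1,\dots,w_I,b$ be independent, with finite variances and with means that do not depend on $\theta_{\mathrm{in}}$. Let $\mathbf r$ lie in the convex hull of a finite set $S$, with $|r_d|\le|s_d|$ for all $\mathbf s\in S$ and all $d$. Then*

$$
\operatorname{Var}[f(\mathbf r)]\le\sum_{\mathbf s\in S}\operatorname{Var}[f(\mathbf s)].
$$

*Proof.* The law of total variance replaces (2) by the following identity in $[0,\infty]$:

$$
\operatorname{Var}[f(\mathbf x)]
=\mathbb E\Big[\operatorname{Var}[b\mid\theta_{\mathrm{in}}]+\sum_i\operatorname{Var}[w_i\mid\theta_{\mathrm{in}}]\,\psi(a_i(\mathbf x))^2\Big]
+\sum_i\mathbb E[w_i]^2\operatorname{Var}[\psi(a_i(\mathbf x))].
$$

The value of an affine function at $\mathbf r$ is at most its maximum over $S$. Applied to $a_i$, this gives $\psi(a_i(\mathbf r))^2\le\sum_{\mathbf s\in S}\psi(a_i(\mathbf s))^2$ in every realisation, which handles the first term. Applied to $m$, it gives (4) with a sum over $S$ on the right, which by (3) handles the second. ∎

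The general statement in [1, Appendix B] concerns lines $x_d(\lambda)=\gamma_d\lambda+c_d$ with $\gamma_dc_d=0$ for all $d$. It compares parameters with $\lambda_1\le0\le\lambda_2$ and $|\lambda_*|\le\min(|\lambda_1|,|\lambda_2|)$. On such a line each $|x_d(\lambda)|$ is constant or proportional to $|\lambda|$. So Theorem 4 applies with $\mathbf r=\mathbf x(\lambda_*)$ and $S=\{\mathbf x(\lambda_1),\mathbf x(\lambda_2)\}$. Taking $S$ to be the vertices of an axis-parallel box centred at the origin gives the hypercube bound of [1].

**Remark 2 (The assumption on conditional means).** The general statement in [1] does not say that the conditional means are constant. Its proof uses this, by replacing $\mathbb E[w_i\mid\theta_{\mathrm{in}}]$ with $\mathbb E[w_i]$. The assumption holds automatically in $\mathcal Q_{\mathrm{FFG}}$, but the general statement is false without it.

To see this, take $D=I=1$, $u=1$, $b=0$, $v=1+\varepsilon Y$ and $w=4-v$, where $Y\sim\mathcal N(0,1)$. On the event $|\varepsilon Y|<1$,

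$$
f(-2)=0,\qquad f(0)=3+2\varepsilon Y-\varepsilon^2Y^2,\qquad f(2)=9-\varepsilon^2Y^2 .
$$

The complementary event makes an exponentially small contribution to the moments as $\varepsilon\to0$. Hence $\operatorname{Var}[f(0)]=4\varepsilon^2+O(\varepsilon^4)$, whereas $\operatorname{Var}[f(-2)]+\operatorname{Var}[f(2)]=O(\varepsilon^4)$. Now fix a small $\varepsilon$ and add independent Gaussian noise to $u$, $w$ and $b$. The parameters then have a joint density, and for small enough noise the bound still fails.

**Remark 3 (Other activations).** Theorems 1 and 4 hold for any non-decreasing convex $\psi$ for which the $\psi(a_i(\mathbf x))$ are square-integrable, such as softplus or leaky ReLU. Indeed, $\psi(m+t)-\psi(m-t)$ is non-negative and non-decreasing in $t\ge 0$ by monotonicity, and non-decreasing in $m$ by convexity. Also, $\psi(a(\mathbf r))$ lies between the least and greatest values of $\psi(a(\mathbf s))$ over $S$, so its square is at most $\sum_{\mathbf s\in S}\psi(a(\mathbf s))^2$.

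## B Proof of Proposition 1

*The bound.* Since $\kappa_{\mathbf p},\kappa_{\mathbf q}\ge1$, only step (4) in the proof of Theorem 1 needs to change. For the ReLU,

$$
\Delta(m,t)=\min\{2t,\ \psi(m+t)\}.
$$

The function $\sigma$ is the Euclidean norm of an affine map, so $m(\mathbf x)+\sigma(\mathbf x)|Z|$ is convex in $\mathbf x$. In each realisation, choose an endpoint $\mathbf s$ at which this function is at least its value at $\mathbf r$. We also have $\sigma(\mathbf r)\le\kappa_{\mathbf s}\sigma(\mathbf s)$. Each entry of the minimum at $\mathbf r$ is therefore at most $\kappa_{\mathbf s}$ times the corresponding entry at $\mathbf s$. Hence

$$
\Delta\big(m(\mathbf r),\sigma(\mathbf r)|Z|\big)^2\le\sum_{\mathbf s\in\{\mathbf p,\mathbf q\}}\kappa_{\mathbf s}^2\,\Delta\big(m(\mathbf s),\sigma(\mathbf s)|Z|\big)^2 ,
$$

and we conclude by (3) and (2).

*Optimality.* Choose an affine function $\ell$ that is positive at $\mathbf p$ and $\mathbf r$ and negative at $\mathbf q$. By the definition of $\kappa_{\mathbf p}$, one of the functions $e(\mathbf x)\in\{1,x_1,\dots,x_D\}$ satisfies $|e(\mathbf r)|=\kappa_{\mathbf p}|e(\mathbf p)|>0$. Consider the network

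$$
f(\mathbf x)=\psi\big(\ell(\mathbf x)+\varepsilon Ye(\mathbf x)\big),\qquad Y\sim\mathcal N(0,1),
$$

which has just one random parameter. At each of the three points, dominated convergence gives

$$
\frac{f(\mathbf x)-\psi(\ell(\mathbf x))}{\varepsilon}\longrightarrow Ye(\mathbf x)\,\mathbf 1\{\ell(\mathbf x)>0\}\quad\text{in }L^2\text{ as }\varepsilon\to0 .
$$

So $\operatorname{Var}[f(\mathbf r)]/\operatorname{Var}[f(\mathbf p)]\to\kappa_{\mathbf p}^2$ and $\operatorname{Var}[f(\mathbf q)]/\operatorname{Var}[f(\mathbf p)]\to0$. Any smaller coefficient of $\operatorname{Var}[f(\mathbf p)]$ therefore fails for some $\varepsilon$. By continuity, it still fails when the other parameters are given sufficiently small positive variances. The argument for $\mathbf q$ is symmetric. ∎

## C Proof of Theorem 3

We use the classical universal approximation theorem [7]: for compact $A\subset\mathbb R^D$, deterministic 1HL ReLU networks are dense in $C(A)$ in the uniform norm. We also need the following lemma.

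**Lemma 1.** *Fix a ReLU architecture and a compact set $A$. Let $\theta_n\to\theta$ in $L^2$ be random parameters. Suppose that, for each $n$, the blocks of $(\theta_n,\theta)$ belonging to different layers are mutually independent. Then the mean and variance of $f_{\theta_n}$ converge to those of $f_\theta$ uniformly on $A$.*

*Proof.* Write $\|X\|=\sup_{\mathbf x\in A}\mathbb E[|X(\mathbf x)|^2]^{1/2}$, where $|\cdot|$ is the Euclidean or Frobenius norm. Suppose the inputs $X_n,X$ to some layer of the two networks satisfy $\|X\|<\infty$ and $\|X_n-X\|\to0$. This is true of the first layer.

The parameters $(W_n,b_n)$ and $(W,b)$ of the layer are independent of these inputs. Hence $\|WX+b\|\le\|W\|\|X\|+\|b\|<\infty$, and

$$
\|(W_nX_n+b_n)-(WX+b)\|\le\|W_n-W\|\,\|X_n\|+\|W\|\,\|X_n-X\|+\|b_n-b\|\to0 .
$$

Both properties survive an application of the 1-Lipschitz map $\psi$. By induction, $\|f_\theta\|<\infty$ and $\|f_{\theta_n}-f_\theta\|\to0$. At each $\mathbf x$, the means of the two outputs differ by at most $\|f_{\theta_n}-f_\theta\|$, and so do their standard deviations. The standard deviations are uniformly bounded, so the variances also converge uniformly. ∎

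*Proof of Theorem 3.* Let $c=\min_A g$. Choose deterministic 1HL networks $G$ and $H$ so close to the non-negative functions $g-c$ and $\sqrt h$ that, on $A$,

$$
|c+\psi(G)-g|<\varepsilon/2,\qquad|\psi(H)^2-h|<\varepsilon/2 .
$$

If $\xi$ has mean zero and variance one, then

$$
F=c+\psi(G)+\xi\,\psi(H)
$$

has mean $c+\psi(G)$ and variance $\psi(H)^2$. Placing the hidden units of $G$ and $H$ side by side makes $F$ a network with two hidden layers, whose only random parameter is the output weight $\xi$. It remains to approximate the mean and variance of $F$ within each family.

*Factorised Gaussian.* Take $\xi\sim\mathcal N(0,1)$, and add independent $\mathcal N(0,1/n)$ noise to every other parameter, including the zero weights. The result lies in $\mathcal Q_{\mathrm{FFG}}$, and Lemma 1 applies.

*MC dropout.* Replace the unit $\psi(H)$ by two copies with outgoing weights $\pm1/\sqrt{2\rho(1-\rho)}$. Their masks $B,B'$ produce the effective weight $\xi=(B-B')/\sqrt{2\rho(1-\rho)}$, which has mean zero and variance one. Replace every other hidden unit $j$ by $n$ copies, with masks $B_{j,1},\dots,B_{j,n}$ and with outgoing weights divided by $n(1-\rho)$.

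All copies of a unit have the same pre-activation. This dropout network therefore computes the same random function as $F$ with the outgoing weights of each such unit $j$ multiplied by

$$
\eta_j=\frac1{n(1-\rho)}\sum_{k=1}^nB_{j,k},
\qquad\text{where}\qquad
\mathbb E[(\eta_j-1)^2]=\frac{\rho}{n(1-\rho)}\to0 .
$$

Different layers use independent masks, so Lemma 1 applies to the fixed architecture of $F$.

In both cases, for large $n$ the mean and variance are uniformly within $\varepsilon/2$ of those of $F$. ∎

The same proof covers any greater depth. Since $\psi\circ\psi=\psi$, further layers can be inserted in $F$ that pass on $\psi(G)$ and $\psi(H)$ unchanged.
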